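\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Bayesian recovery of abnormal segments\\ in multiple time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$ time series of length $n$ in which, on certain segments, a small and unknown fraction of the series leaves a baseline distribution. We show that the Bayesian Abnormal Region Detector of Bardwell and Fearnhead, once it is given a prior on this fraction, concentrates on exactly the true segmentation. The bound is non-asymptotic, covers general likelihoods, and allows any number of segments with no spacing between them. Its condition on the signal is minimax optimal up to a constant factor in $d$. For Gaussian data it gives every end-point of every segment down to the Chan--Walther boundary, below which a segment cannot even be detected. For separated segments we find the exact constant in the recovery threshold in two regimes, and the posterior attains it without knowing the number of segments or their sparsity. We also show that with a fixed fraction the posterior can concentrate on a wrong segmentation, even when the existing consistency theorems apply.
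\end{abstract}

\section{Introduction}

Suppose that $d$ time series of length $n$ share a baseline distribution, and that on certain intervals some of them depart from it. Our problem is to say exactly where these abnormal segments are. The standard application is the search for copy number variants (CNVs), where each series runs along the genome of one individual. There the series are long, the variants are numerous, and the fraction of individuals who carry a variant differs widely between variants.

\citet{BF} introduced a Bayesian method for this problem, the Bayesian Abnormal Region Detector (BARD). They proved two consistency theorems for a Gaussian change in mean, with $n$ fixed and $d\to\infty$. The first says that the posterior recognises the absence of abnormal segments if the assumed fraction $p$ of affected series is at least of order $d^{-1/2+\epsilon}$. The second says that an abnormal time point is labelled abnormal if $dp^2\to\infty$ and $p$ is not too large compared with the true fraction. Neither says that the posterior finds the true segmentation when segments are present.

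The limits of testing for the presence of a segment are well understood. For one known interval they are given by the sparse mixture boundary of \citet{Ingster} and \citet{DJ}. \citet{JCL} reach this boundary when $\log n$ grows more slowly than any power of $d$. \citet{CW} find the boundary when $\log n$ is a power of $d$, and \citet{Hu} obtain its analogue for changepoints.

Less is known about location. \citet{FEF} and \citet{PCV} locate many segments or changepoints when the squared signal exceeds the detection rate by an unspecified constant factor. Their error bounds are of the order of the shortest detectable length. In the sparse case a constant factor in the signal is worth a power of $d$ in the number of series, so this gap is substantial. The closest work on exact location is that of \citet{RPR}. They find the boundary for dating a single break, lying away from the ends of a Gaussian panel.

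Here we obtain exact recovery of the whole segmentation at the detection boundary. The estimator is the BARD posterior, with a heavy-tailed prior on the affected fraction of each segment and a small prior rate of segments. Our main result, Theorem~\ref{thm:main}, holds for all $n$ and $d$, for any number of segments, and for non-Gaussian likelihoods. Theorems~\ref{thm:few} and~\ref{thm:many} give exact constants for separated segments. The second of these shows that, when segments are numerous, finding their end-points can require more information than finding the segments.

Several ingredients come from earlier work. Averaging a likelihood ratio over the unknown fraction is used for testing by \citet{CW}. Combining tests with a bound on prior mass goes back to \citet{Schwartz} and \citet{GGV}. Our measure of information is a posterior overlap, a quantity which \citet{RPR} use for lower bounds. They also treat the observations away from a break as training data for classifying those beside it. The main new step here is Lemma~\ref{lem:tests}. It constructs one test per true segment which rejects every segmentation lacking that segment, with error bounds that multiply across segments.

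Section~\ref{sec:model} gives the model, and Section~\ref{sec:inf} the posterior and its computation. Section~\ref{sec:cons} states and proves the results, using lemmas from the appendices. Section~\ref{sec:disc} discusses their scope.

\section{The Model}\label{sec:model}

We observe $Y_{i,j}$ for times $i=1,\dots,n$ and series $j=1,\dots,d$. The index $j$ is dropped when we refer to one generic series.

\subsection{Hidden State Model}

A segmentation $S$ is a set of disjoint intervals of $\{1,\dots,n\}$, the abnormal segments. Two of them may be adjacent. Choose a maximum length $L\le n$, which may be $n$ itself, and a level $\eta\in(0,1/2]$. We consider only intervals of length at most $L$, of which there are at most $nL$. The prior is
\[
\Pi(S)\propto\lambda^{|S|},\qquad \lambda=\frac{\eta}{nL}.
\]

Apart from the treatment of the two ends of the data, this is a renewal prior of the kind used by \citet{BF}, with geometric and truncated geometric lengths. To see this, let $\omega\in(0,1)$ solve $\omega+\lambda\sum_{\ell=1}^{L}\omega^\ell=1$. Repeatedly append a normal point with probability $\omega$, or an abnormal segment of length $\ell$ with probability $\lambda\omega^\ell$. Each segmentation of $\{1,\dots,n\}$ then has weight $\omega^n\lambda^{|S|}$.

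\subsection{Likelihood model}

Let $\mathcal D$ be the baseline distribution. For $\theta\in\Theta\subseteq\mathbb R^q$, let $\mathcal P_\theta$ have density $x_\theta>0$ with respect to $\mathcal D$. Each $J\in S$ has its own parameters $(p,\theta)$, and affects each series independently with probability $p$. The indicators of which series are affected, denoted by $z$, are independent between segments. Given $z$ the observations are independent. They have law $\mathcal P_\theta$ where a series is affected and law $\mathcal D$ elsewhere.

Write $X_J(\theta)=\prod_{i\in J}x_\theta(Y_i)$, and $X_{J,j}(\theta)$ for its value in series $j$. The density of the data relative to the baseline is the product over $J\in S$ of
\[
\Lambda_J(p,\theta)=\prod_{j=1}^d\{1-p+pX_{J,j}(\theta)\}.
\]
The parameters of different segments are independent with prior $\nu$. Under $\nu$, $\theta$ has law $\pi$ and, independently, $\log(p\sqrt d)$ is standard Cauchy conditioned on $p<1$. In \citet{BF}, $p$ is instead fixed in advance.

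The true values of $\theta$ will lie in a set $\Theta_0\subseteq\Theta$, which need not be known. We assume that there are a constant $A\ge1$ and a function $H\ge0$ such that, for every $\theta\in\Theta_0$:
\begin{itemize}
\item[(A1)] the total variation distance between $\mathcal P_\theta$ and $\mathcal D$ is at least $1/A$;
\item[(A2)] $x_\theta\le e^{AH}$ and $\int(1+x_\theta^2)e^H\dd\mathcal D\le A$;
\item[(A3)] $|\log x_{\theta'}-\log x_\theta|\le A|\theta'-\theta|H$ for $\theta'\in\Theta$ with $|\theta'-\theta|\le1/A$;
\item[(A4)] $\pi\{\theta':|\theta'-\theta|\le u\}\ge u^q/A$ for $0<u\le1/A$.
\end{itemize}

\subsection{CNV example}\label{sec:gauss}

The usual model for CNV data has $\mathcal D=N(0,1)$ and $\mathcal P_\mu=N(\mu,1)$. We call this the Gaussian model, and take $\Theta_0=\{\mu:a\le|\mu|\le b\}$ for fixed $0<a<b$. The assumptions hold with $H(y)=1+|y|$ whenever $\pi$ has a density bounded below on $\Theta_0$. In particular, a standard normal $\pi$ works for all $a$ and $b$.

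The assumptions also hold for a change in a Poisson rate, with $H(y)=1+y$, and for a shift of a $t$-distribution, with $H=1$. In both cases $\Theta_0$ can be any compact set that excludes the baseline value, and $\pi$ any prior with a positive continuous density.

\section{Inference}\label{sec:inf}

Let $B_J=\int\Lambda_J\dd\nu$ be the Bayes factor of the interval $J$. The posterior is
\[
\Pi(S\mid Y)\propto\prod_{J\in S}\lambda B_J .
\]
It can be sampled exactly by a forward recursion and a backward pass, as in \citet{BF}. Put $W_0=1$ and
\[
W_t=W_{t-1}+\sum_{\ell=1}^{\min(L,t)}\lambda B_{[t-\ell+1,t]}W_{t-\ell}.
\]
Starting from $t=n$, choose one term on the right with probability proportional to its size, record the corresponding normal point or segment, and continue from the time before it. This uses at most $nL$ Bayes factors. The prior on $p$ adds one dimension to each integral.

\section{Asymptotic Consistency}\label{sec:cons}

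The data are generated by a segmentation $S_0$ with $K$ segments. Each $I\in S_0$ has its own length $\ell_I\le L$, fraction $\alpha_I\in(0,1/2]$ and parameter $\theta_I\in\Theta_0$. Segments may be adjacent, except that a segment of length one has no abnormal neighbour. We write $\Pr$ and $\E$ for this law, $\E_0$ for expectation under the baseline, and $\Lambda_I=\Lambda_I(\alpha_I,\theta_I)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and $q$ and may change between lines.

Our criterion is
\[
\err=\E\,\Pi(S\ne S_0\mid Y).
\]
It counts a missed, spurious, split or merged segment, or one misplaced end-point, as a failure. By Markov's inequality the posterior mode equals $S_0$ with probability at least $1-2\,\err$.

For one series, put $l_I=1-\alpha_I+\alpha_IX_I(\theta_I)$ and $\phi_I=\alpha_IX_I(\theta_I)/l_I$. Thus $\phi_I$ is the conditional probability that the series is affected by $I$. We measure the information in $I$ by
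\[
V_I=d\,\E\phi_I^2\qquad\text{and}\qquad D_I=d\,\E\log l_I .
\]
The second is the Kullback--Leibler divergence from the baseline. The first is the expected number of affected series that are selected, if each series is selected with probability $\phi_I$. Since $\E\phi_I=\alpha_I$, we have $d\alpha_I^2\le V_I\le d\alpha_I$.

\begin{theorem}\label{thm:main}
The following hold for all $n$, $d$, $L$, $\eta$ and $S_0$ as above.
\begin{itemize}
\item[(i)] We have
\[
\err\le2\eta+\frac C\lambda\sum_{I\in S_0}\ell_I^{q+2}e^{-cV_I}.
\]
In particular, there is $C'=C'(A,q)$ such that $\err\le3\eta$ whenever $V_I\ge C'\log(n/\eta)$ for all $I\in S_0$.
\item[(ii)] For $S\subseteq S_0$, let $\Pr_S$ be the law in which only the segments in $S$ are present. Every estimator $\hat S$ satisfies
\[
\max_{S\subseteq S_0}{\Pr}_S(\hat S\ne S)\ge1-\exp\Big(-\frac14\sum_{I\in S_0}e^{-4V_I}\Big).
\]
\end{itemize}
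\end{theorem}

\begin{proof}
(i) Let $T_I$ and $c_1$ be the events and the constant of Lemma~\ref{lem:tests}. Apply Lemma~\ref{lem:bf} with $\epsilon=c_1/2$, and put $b_I=C_\epsilon\ell_I^{q+2}e^{\epsilon V_I}$. Let $\Omega$ be the event that $T_I$ occurs and $\Lambda_I\le b_IB_I$ for all $I\in S_0$. By the two lemmas, $\Pr(\Omega^c)\le C\sum_Ie^{-cV_I}$.

Given $S$, let $R=S_0\setminus S$ and $N=S\setminus S_0$ be the sets of removed and new segments. On $\Omega$,
\[
\frac{\Pi(S\mid Y)}{\Pi(S_0\mid Y)}\le\lambda^{|N|}\Big(\prod_{I\in R}\frac{b_I}\lambda\Big)\frac{\prod_{J\in N}B_J}{\prod_{I\in R}\Lambda_I}.
\]
The last ratio is the density, with respect to the true law, of a mixture of laws of the model with segmentation $S$. Lemma~\ref{lem:tests} bounds the probability of $\Omega$ under each of these laws. Hence
\begin{equation}\label{eq:odds}
\E\Big[1_\Omega\frac{\Pi(S\mid Y)}{\Pi(S_0\mid Y)}\Big]\le\lambda^{|N|}\prod_{I\in R}\delta_I,
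\qquad\delta_I=\frac C\lambda\,\ell_I^{q+2}e^{-c_1V_I/2}.
\end{equation}
Summing over $(R,N)\ne(\emptyset,\emptyset)$ gives
\[
\err\le\Pr(\Omega^c)+(1+\lambda)^{nL}\prod_I(1+\delta_I)-1\le\Pr(\Omega^c)+e^{\eta+\sum_I\delta_I}-1.
\]
The bound follows because $\err\le1$ and $\min(1,e^x-1)\le2x$ for $x\ge0$. For the second statement use $1/\lambda\le n^2/\eta$, $\sum_I\ell_I^{q+2}\le n^{q+2}$ and $n/\eta\ge2$.

(ii) Keep each $I\in S_0$ independently with probability $1/2$. The Bayes rule then decides on each segment separately, and its errors are independent. Since $1-1/l_I=(\phi_I-\alpha_I)/(1-\alpha_I)$, the divergence of the baseline from the law with $I$ present is
\[
-d\,\E_0\log l_I\le d\,\E_0(1/l_I-1)=d\,\E(1-1/l_I)^2\le4V_I .
\]
The Bretagnolle--Huber inequality, $\int\min(\mathrm dP,\mathrm dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ \citep[Lemma 2.6]{Tsy}, shows that the error probability for $I$ is at least $e^{-4V_I}/4$. The probability of no error is therefore at most $\prod_I(1-e^{-4V_I}/4)$.
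\end{proof}

If there are $n^\kappa$ candidate segments, each with $V_I\le(\kappa/5)\log n$, part (ii) shows that the minimax error tends to one. As $V_I$ is proportional to $d$, the order $\log n$ in part (i) is optimal up to a constant factor in the number of series.

When $n$ is fixed, part (ii) shows that $V_I\to\infty$ is necessary, and part (i) shows that it is sufficient if $\eta\to0$ slowly enough. The conditions of \citet[Theorem 4.2]{BF} imply $d\alpha_I^2\to\infty$, and hence $V_I\to\infty$. So in their setting we obtain the whole segmentation, with no knowledge of the fractions and no need to restrict the support of $\pi$.

For long series, we compare with the curve
\[
r_0(\beta,\zeta)=\begin{cases}\beta-(1-\zeta)/2,&0\le\beta\le3(1-\zeta)/4,\\
\big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\big)^2,&3(1-\zeta)/4<\beta<1-\zeta.\end{cases}
\]
Consider a Gaussian segment with $\alpha=d^{-\beta}$, $\mu^2\ell=2r\log d$ and $\log(en/\ell)\sim d^\zeta$. By \citet[Theorem 1]{CW}, no test detects it consistently if $r<r_0(\beta,\zeta)$.

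\begin{corollary}\label{cor:cw}
In the Gaussian model, fix $\zeta\in[0,1)$ and $\epsilon>0$. Let $d\to\infty$ with $\log n\le d^{\zeta+o(1)}$, and take $L=n$ and $\eta=1/d$. Write $\alpha_I=d^{-\beta_I}$ and $\mu_I^2\ell_I=2r_I\log d$. If every $I\in S_0$ has $\beta_I\le1-\zeta-\epsilon$ and $r_I\ge r_0(\beta_I,\zeta)+\epsilon$, then $\err\to0$.
\end{corollary}

\begin{proof}
Drop the index $I$. We have $V=d\alpha\,\E(\phi\mid\text{affected})$ and $\phi\ge\frac12\min(1,\alpha X)$. In an affected series, $\log X=r\log d+\xi\sqrt{2r\log d}$ with $\xi$ standard normal. For $y\in[0,1]$, the event $\xi\ge y\sqrt{2\log d}$ has probability at least $cd^{-y^2}/\sqrt{\log d}$, and on it $\alpha X\ge d^{-\beta+r+2y\sqrt r}$. Taking $y=\sqrt r$, $y=(\beta-r)/(2\sqrt r)$ and $y=0$ in the three cases below gives $V\ge cd^{m(\beta,r)}/\sqrt{\log d}$, where
\[
m(\beta,r)=\begin{cases}1-2\beta+2r,&r\le\beta/3,\\1-(\beta+r)^2/(4r),&\beta/3<r<\beta,\\1-\beta,&r\ge\beta.\end{cases}
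\]
This function is continuous, is constant in $r$ for $r\ge1$, and exceeds $\zeta$ when $\beta<1-\zeta$ and $r>r_0(\beta,\zeta)$. By compactness its infimum over the permitted $(\beta,r)$ exceeds $\zeta$. So Theorem~\ref{thm:main}(i) applies for large $d$.
\end{proof}

We now turn to exact constants. Call $S_0$ \emph{separated} if there are at least $L$ normal time points between any two of its segments. The next result covers every level of sparsity, including the case $d\alpha_I<\log n$ that Corollary~\ref{cor:cw} leaves out.

\begin{theorem}\label{thm:few}
Let $n\to\infty$, with $d$, $L$ and $K\ge1$ depending on $n$ in any way such that $L\log(2KL)=o(\log n)$. Take $\eta=1/\log n$ and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $S_0$ is separated and $D_I\ge(1+\epsilon)\log n$ for all $I\in S_0$, then $\err\to0$.
\item[(ii)] Suppose that there is one segment $I$, with known $(\ell_I,\alpha_I,\theta_I)$ and $D_I\le(1-\epsilon)\log n$, placed uniformly on one of $\lfloor n/\ell_I\rfloor$ disjoint intervals. Then every estimator is correct with probability tending to zero.
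\end{itemize}
\end{theorem}

\begin{proof}
(i) Constants here may depend on $\epsilon$. By Lemma~\ref{lem:mom}, $V_I\ge cD_I/L\ge c(\log n)/L$. Hence $\sum_IL^{q+4}e^{-cV_I}\to0$, and by Lemma~\ref{lem:local} it is enough to show that $\sum_I\E\min\{1,1/(\lambda B_I)\}\to0$.

Choose $\gamma>0$ with $(1-3\gamma)(1+\epsilon)>1$. We have $\log l_I\ge-\log2$, and $e^{-y}\le1-y+y^2$ for $y\ge-1$. So for $0<s\le1$, Markov's inequality and Lemma~\ref{lem:mom} give
\[
\Pr\{\log\Lambda_I\le(1-\gamma)D_I\}\le\exp(-s\gamma D_I+Cs^2LD_I).
\]
With $s$ a small multiple of $\gamma/L$, this is at most $e^{-cD_I/L}$. Next apply Lemma~\ref{lem:bf} with a constant $\epsilon'$ such that $\epsilon'V_I\le\gamma D_I$, which is possible because $V_I\le CD_I$. Note that $\log(1/\lambda)=(1+o(1))\log n$. Outside an event of probability $Ce^{-c(\log n)/L}$ we obtain, for large $n$,
\[
\log(\lambda B_I)\ge(1-2\gamma)D_I-(1+o(1))\log n\ge\gamma\log n.
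\]
Finally, $K(n^{-\gamma}+Ce^{-c(\log n)/L})\to0$.

(ii) Split according to whether $\Lambda_I>n^{1-\epsilon/2}$, and change measure to the baseline when it is not. The events that the estimator selects the different intervals are disjoint. Its probability of success is therefore at most
\[
\Pr(\Lambda_I>n^{1-\epsilon/2})+\frac{n^{1-\epsilon/2}}{\lfloor n/\ell_I\rfloor}.
\]
The second term tends to zero. So does the first, by Chebyshev's inequality, since $\log\Lambda_I$ has mean $D_I$ and variance at most $CLD_I=o(\log^2n)$.
\end{proof}

The constant changes when the number of segments is a power of $n$. We determine it for bounded lengths and a prior on the mean of the form used by \citet{BF}. Define the energy of a Gaussian segment by
\[
\mathcal E_I=d\alpha_I^2\big(e^{\mu_I^2\ell_I}-1\big).
\]
Let $\mathcal C(r)$ be the class of separated configurations with at most $n^\kappa$ segments, each having $\mathcal E_I\ge r\log n$.

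\begin{theorem}\label{thm:many}
Take the Gaussian model with $\Theta=\Theta_0$, and let $\pi$ have a density bounded below on $\Theta$. Fix $L\ge2$, $\kappa\in(0,1)$ and $r>0$. Let $n\to\infty$ with $\log n=o(d)$, and take $\eta=1/\log n$. Put
\[
r^*=\max\Big\{2(1+\sqrt\kappa)^2,\ \frac{4\kappa}{1-\rho}\Big\},\qquad
\rho=\Big(\frac{e^{a^2(L-1)}-1}{e^{a^2L}-1}\Big)^{1/2}.
\]
\begin{itemize}
\item[(i)] If $r>r^*$, then $\sup_{\mathcal C(r)}\err\to0$.
\item[(ii)] If $r<r^*$, then $\inf_{\hat S}\sup_{\mathcal C(r)}\Pr(\hat S\ne S_0)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemmas~\ref{lem:local} and~\ref{lem:one} give $\err\le\eta+n^{\kappa-\kappa'}$ for some $\kappa'>\kappa$.

(ii) We construct two priors on $\mathcal C(r)$. In both there are $K=\lfloor n^\kappa\rfloor$ segments, each with mean $a$ and with its fraction chosen to give energy $r\log n$. These fractions tend to zero.

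Suppose first that $r<4\kappa/(1-\rho)$. Take $K$ consecutive blocks of length $2L$. Independently in each block, let the segment be the first $L$ or the first $L-1$ points, with equal probability. In the notation of Appendix~\ref{app:many}, these two possibilities have vectors of squared norm $r$ and correlation $\rho$. Their squared distance is $2r(1-\rho)$. By \eqref{eq:md} with $x=0$, the Bayes rule errs in a given block with probability $n^{-r(1-\rho)/4+o(1)}$. The blocks are independent and $r(1-\rho)/4<\kappa$, so it errs somewhere with probability tending to one.

Suppose next that $u=r/\{2(1+\sqrt\kappa)^2\}<1$. Take $\lfloor n/(2L)\rfloor$ time points spaced $2L$ apart, and make a uniformly chosen set of $K$ of them into segments of length one. The Bayes rule selects the $K$ points with the largest likelihood ratios. Define $x$ by $r/2+x=r/(1+\sqrt\kappa)$, so that $r/2-x=r\sqrt\kappa/(1+\sqrt\kappa)$. By \eqref{eq:md}, the likelihood ratio at a normal point exceeds $n^x$ with probability $n^{-u+o(1)}$. At an abnormal point it is below $n^x$ with probability $n^{-\kappa u+o(1)}$. By independence both events occur somewhere with probability tending to one, and then the Bayes rule errs.
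\end{proof}

The prior in part (i) does not depend on $\kappa$, $r$ or the fractions. The first term of $r^*$ is the familiar constant for exact support recovery in a Gaussian sequence \citep{JJ,BNST}. The second is the cost of distinguishing a segment from the same segment with an end-point removed. Analogous terms occur in variable selection with correlated designs \citep{KJF}. The second term can dominate: for $a=0.3$, $L=5$ and $\kappa=1/2$, the two are about $5.8$ and $15.8$.

Our last result explains why we put a prior on $p$. It might seem safe simply to choose $p$ smaller than the true fractions, but this can merge distinct segments.

\begin{proposition}\label{prop:fixed}
Take the Gaussian model with $n=3$ and $S_0=\{\{1\},\{3\}\}$, where both segments have mean $\mu_0\in[a,b]$ and fraction $\alpha=d^{-\beta}$. Fit the model with $p=d^{-\gamma}$ fixed, $\pi$ uniform on $\Theta_0$, and any fixed prior that gives positive mass to every segmentation. If $0<2\beta<\gamma<1/2$, then as $d\to\infty$ the posterior probability of the single segment $\{1,2,3\}$ tends to one in probability.
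\end{proposition}

\begin{proof}
The sum $\sum_j\{X_{J,j}(\mu)-\E X_J(\mu)\}$ vanishes at $\mu=0$, and its derivative in $\mu$ is centred with variance $O(d)$, uniformly on $[-b,b]$. Integrating the derivative shows that the sum is $O_p(\sqrt d)$ uniformly in $\mu$. Also $\E\sup_{|\mu|\le b}X_J(\mu)^2=O(1)$ and $p\sqrt d\le dp^2$. Using $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$, we get, uniformly in $\mu$,
\[
\log\Lambda_J(p,\mu)=dp\big[\{1+u(\mu)\}^{|J\cap\{1,3\}|}-1\big]+O_p(dp^2),\qquad u(\mu)=\alpha(e^{\mu\mu_0}-1).
\]
Every segmentation other than the single segment $\{1,2,3\}$ therefore has log Bayes factor at most $2dp\,u(b)+O_p(dp^2)$. Restricting the integral to $\mu\in[b-1/d,b]$ gives
\[
\log B_{\{1,2,3\}}\ge2dp\,u(b)+dp\,u(b)^2-O(\log d)-O_p(dp^2).
\]
The result follows because $dp\alpha^2$ is of larger order than $dp^2+\log d$.
\end{proof}

This choice of $p$ meets the conditions on $p$ in both theorems of \citet{BF}. There is no contradiction, since those theorems do not concern normal points in data that contain abnormal segments.

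\section{Discussion}\label{sec:disc}

With a prior on the affected fraction, BARD identifies every segment and every end-point once each segment carries information of order $\log n$. For Gaussian data this is the boundary for detection, and the number of segments and their spacing do not move it.

The results are for the model of \citet{BF}, in which the baseline is known and the affected series share one parameter within a segment. By (A1), the change in a single observation is also bounded away from zero. \citet{PCV} and \citet{RPR} allow arbitrary vectors of Gaussian means, which we do not cover. The exact constants require separated segments, and we have not determined them for adjacent segments, or for polynomially many segments of growing length. All statements concern the exact posterior of Section~\ref{sec:inf}, and not approximations obtained by resampling.

\appendix

\section{Lemmas for Proof of Theorem \ref{thm:main}}

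In this appendix we fix a true segment and usually omit the index $I$. Write $X=X_I(\theta)$, $v=V/d$, $k=D/d$ and $\bar H=\ell^{-1}\sum_{i\in I}H(Y_i)$. Note that $l\ge1/2$, and that $\E f=\E_0(lf)$ for a function $f$ of one series on $I$. Let $v_m$ be the value of $v$ for a segment of length $m$ with the same $\alpha$ and $\theta$, so that $v_0=\alpha^2$.

\begin{lemma}[Moment bounds]\label{lem:mom}
We have $v_{m+1}\le Av_m$, and hence $v\le\alpha^2A^\ell$. Moreover
\[
\E\{(\alpha^2+\phi^2)e^{\bar H}\}\le Cv,\qquad cv\le k\le C\ell v,\qquad\E(\log l)^2\le C\ell k.
\]
\end{lemma}

\begin{proof}
We have $v=\alpha^2\E_0\chi(X)$ with $\chi(u)=u^2/(1-\alpha+\alpha u)$. Treating $x\le1$ and $x\ge1$ separately gives $\chi(ux)\le\max(x,x^2)\chi(u)\le(1+x^2)\chi(u)$. The first claim follows from (A2).

Suppose that $0\le f\le C_1\alpha^2(1+X^2)$ and $\E_0f\ge\alpha^2/C_1$ for some $C_1\ge1$. By (A2), $\E_0(fe^{\ell\bar H})\le2C_1\alpha^2A^\ell\le2C_1^2A^\ell\,\E_0f$. H\"older's inequality then gives
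\begin{equation}\label{eq:holder}
\E_0(fe^{\bar H})\le(\E_0f)^{1-1/\ell}\{\E_0(fe^{\ell\bar H})\}^{1/\ell}\le2C_1^2A\,\E_0f.
\end{equation}
The function $f=l(\alpha^2+\phi^2)$ is at most $3\alpha^2(1+X^2)$ and has $\E_0f=\alpha^2+v\le2v$. This proves the first displayed claim.

Let $F(u)=u\log u-u+1$, so that $k=\E_0F(l)$. Comparing behaviour at $u=1$ and as $u\to\infty$ shows that, for $u\ge1/2$,
\[
c\frac{(u-1)^2}u\le F(u)\le C(1+\log_+u)\frac{(u-1)^2}u,\qquad u(\log u)^2\le C(1+\log_+u)F(u).
\]
We also have $(l-1)^2/l=l(\phi-\alpha)^2/(1-\alpha)^2$, and (A2) gives $1+\log_+l\le A\ell e^{\bar H}$. It follows that $c(v-\alpha^2)\le k\le C\ell v$. Pinsker's inequality and (A1) give $k\ge2\alpha^2/A^2$, and so $k\ge cv$. Finally, $F(l)\le(l-1)^2\le\alpha^2(1+X^2)$, so \eqref{eq:holder} applies to $f=F(l)$. Hence $\E(\log l)^2\le C\ell\,\E_0\{F(l)e^{\bar H}\}\le C\ell k$.
\end{proof}

\begin{lemma}[Bayes factor of a true segment]\label{lem:bf}
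For each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, $A$ and $q$, such that
\[
\Pr\big(\Lambda_I>C_\epsilon\ell^{q+2}e^{\epsilon V}B_I\big)\le3e^{-\epsilon V/3}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $V<1$, so let $V\ge1$. For $0<\delta\le1/4$, put
\[
U=\{(p,\theta'):|\log(p/\alpha)|\le\delta,\ |\theta'-\theta|\le\delta/(A\ell)\}.
\]
For $(p,\theta')\in U$ we have $p<1$. Consider the ratio
\[
u=\frac{1-p+pX_I(\theta')}l=(1-\phi)\frac{1-p}{1-\alpha}+\phi\,\frac{pX_I(\theta')}{\alpha X}.
\]
The first fraction on the right is within $4\alpha\delta\le1/2$ of one. By (A3), the logarithm of the second is at most $\delta w$ in absolute value, where $w=1+\bar H$. Thus $u\ge e^{-\delta w}/2$ and $|u-1|\le4\alpha\delta+\phi\delta we^{\delta w}$. Since $\E u=1$ and $w^2e^{3\delta w}\le Ce^{\bar H}$, Lemma~\ref{lem:mom} gives
\[
\E\frac1u=1+\E\frac{(u-1)^2}u\le1+C\delta^2\,\E\{(\alpha^2+\phi^2)e^{\bar H}\}\le1+C\delta^2v.
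\]
Choose $\delta$ so that $C\delta^2\le\epsilon/3$. Restricting $B_I$ to $U$, and using Jensen's inequality and the independence of the series, we find $\E(\Lambda_I/B_I)\le e^{\epsilon V/3}/\nu(U)$.

By Lemma~\ref{lem:mom}, $A^{-\ell}\le d\alpha^2\le V$, so $|\log(\alpha\sqrt d)|\le C\ell(1+\log V)$. The Cauchy prior and (A4) now give
\[
1/\nu(U)\le C_\epsilon'\ell^{q+2}(1+\log V)^2\le C_\epsilon\ell^{q+2}e^{\epsilon V/3}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Tests for exact segments]\label{lem:tests}
There are a constant $c_1=c_1(A)\in(0,1]$ and events $T_I$, $I\in S_0$, such that $\Pr(T_I^c)\le Ce^{-c_1V_I}$ and the following holds. If $Q$ is a law of the model with any segmentation $S$ and any parameters, then
\[
Q\Big(\bigcap_{I\in S_0\setminus S}T_I\Big)\le\prod_{I\in S_0\setminus S}Ce^{-c_1V_I}.
\]
\end{lemma}

\begin{proof}
Let $I=[s,t]$, and put $G_i=1\{x_\theta(Y_i)>1\}-\mathcal D(x_\theta>1)$ with $\theta=\theta_I$. Then $|G_i|\le1$ and $|G_i-G_{i'}|\le1$. The mean of $G_i$ is zero under $\mathcal D$. Under $\mathcal P_\theta$ it is the total variation distance $\Delta\in[1/A,1]$. Averages below are over the $d$ series, and statistics that involve time $0$ or $n+1$ are omitted.

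There are two ways in which $I$ can fail to belong to $S$.
\begin{itemize}
\item Call $I$ \emph{displaced} if no interval of $S$ contains $s$, or one interval contains both $s-1$ and $s$, or one contains both $t$ and $t+1$. Given the indicators $z$ of $Q$, the observations are independent. In the three respective cases, $G_s$, $G_s-G_{s-1}$ or $G_t-G_{t+1}$ has conditional mean zero in every series.
\item Otherwise call $I$ \emph{broken}. Then every interval of $S$ that meets $I$ lies inside $I$, and one of them starts at $s$ and ends before $t$. So $\ell\ge2$, and $Y_s$ and $Y_t$ are independent under $Q$. Write $m_s$ and $m_t$ for the means of $G_s$ and $G_t$ under $Q$.
\end{itemize}
We define $T_I$ by conditions on the data at times $s-1,\dots,t+1$. Let $T_I^\circ\supseteq T_I$ be the event defined by those conditions that involve only times in $I$. We will show that $\Pr(T_I^c)\le Ce^{-cV}$, and that
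\begin{equation}\label{eq:single}
Q(T_I\mid z)\le Ce^{-cV}\ \text{ if $I$ is displaced},\qquad Q(T_I^\circ)\le Ce^{-cV}\ \text{ if $I$ is broken}.
\end{equation}
Define $\phi^\circ$ in the same way as $\phi$, but using only the times strictly between $s$ and $t$. If there are none, $\phi^\circ=\alpha$. By Lemma~\ref{lem:mom}, $v^\circ=\E(\phi^\circ)^2\ge v/A^2$.

\smallskip
\emph{Case 1: $v^\circ\le32\alpha^2$.} Here $V\le Cd\alpha^2$. If $\ell\ge2$, use the statistics
\[
G_s,\quad G_t,\quad G_sG_t,\quad(G_t-\alpha\Delta)(G_s-G_{s-1}),\quad(G_s-\alpha\Delta)(G_t-G_{t+1}).
\]
Under the true law the data inside and outside $I$ are independent. The true means are therefore $\alpha\Delta$, $\alpha\Delta$, $\alpha\Delta^2$, $\alpha(1-\alpha)\Delta^2$ and $\alpha(1-\alpha)\Delta^2$. If $\ell=1$, use $G_s$, $G_s-G_{s-1}$ and $G_s-G_{s+1}$. These have true mean $\alpha\Delta$, because the neighbours of $s$ are normal. Let $T_I$ be the event that every average is within $\alpha\Delta^2/10$ of its true mean. Hoeffding's inequality gives $\Pr(T_I^c)\le Ce^{-cd\alpha^2}$.

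If $I$ is displaced, one statistic has conditional mean zero given $z$, while its true mean is at least $\alpha\Delta^2/2$. If $I$ is broken, then either one of $m_s$ and $m_t$ differs from $\alpha\Delta$ by at least $\alpha\Delta/5$, or the mean of $G_sG_t$ under $Q$ is
\[
m_sm_t\le(6/5)^2\alpha^2\Delta^2\le(4/5)\alpha\Delta^2.
\]
In each case one mean is shifted by at least $\alpha\Delta^2/5$, and Hoeffding's inequality gives \eqref{eq:single}.

\smallskip
\emph{Case 2: $v^\circ>32\alpha^2$.} Here $\ell\ge3$. Put $\psi=\phi^\circ-\alpha$ and $u=\E\psi^2=v^\circ-\alpha^2$. Then $|\psi|\le1$, $u\ge31\alpha^2$ and $V\le Cdu$. Under the true law $\E\psi=0$, and $\E(\psi1\{\text{affected}\})=\E(\psi\phi^\circ)=u$. So the statistics
\[
\psi^2,\quad\psi G_s,\quad\psi(G_s-G_{s-1}),\quad\psi(G_t-G_{t+1}),\quad\psi G_sG_t
\]
have true means $u$, $u\Delta$, $u\Delta$, $u\Delta$ and $u\Delta^2$. Let $T_I$ be the event that
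\begin{itemize}
\item[(a)] each of these five averages lies between $1/2$ and $3/2$ times its true mean; and
\item[(b)] the averages of $G_s$ and $G_t$ are at most $\Delta\sqrt u/4$ in absolute value.
\end{itemize}
The five statistics are bounded by one and have second moments at most $u$. The true means in (b) equal $\alpha\Delta\le\Delta\sqrt u/5$. Bernstein's inequality for (a) and Hoeffding's for (b) give $\Pr(T_I^c)\le Ce^{-cdu}$.

Suppose that $I$ is displaced. Condition on $z$ and on the data strictly between $s$ and $t$, which fixes the weights $\psi_j$. On $T_I$ we have $\sum_j\psi_j^2\le3du/2$. Also, a sum of independent centred variables in $[-1,1]$, weighted by the $\psi_j$, is at least $du\Delta/2$. By Hoeffding's inequality this has probability at most $e^{-du\Delta^2/12}$.

Suppose that $I$ is broken. If $|m_s|$ or $|m_t|$ exceeds $\Delta\sqrt u/3$, then (b) has probability at most $Ce^{-cdu}$. Otherwise let $\xi_j$ be the conditional mean of $G_sG_t$ in series $j$, given $z$. It is the product of two independent factors, each a constant multiple, possibly zero, of an indicator. The $|\xi_j|$ are therefore independent, lie in $[0,1]$, and have mean $|m_sm_t|\le u\Delta^2/9$. By Bernstein's inequality their average is at most $u\Delta^2/4$, except with probability $e^{-cdu}$. When this holds, $T_I^\circ$ implies
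\[
\sum_j\psi_j(G_{s,j}G_{t,j}-\xi_j)\ge du\Delta^2/4\qquad\text{and}\qquad\sum_j\psi_j^2\le3du/2.
\]
Conditioning as before, Hoeffding's inequality bounds the probability of this by $e^{-cdu}$. This proves \eqref{eq:single}.

\smallskip
\emph{Combining the segments.} Number the segments of $S_0$ from left to right, and divide $S_0\setminus S$ into three classes according to this number modulo $3$. Within a class the windows $[s-1,t+1]$ are disjoint. Fix a class, and condition on the indicators of all intervals of $S$ except those that lie inside its broken members. The data in the windows of its displaced members, and the data inside its broken members, then form independent blocks. A displaced window has the same law as it has given all of $z$, and a broken member keeps its unconditional law. By \eqref{eq:single}, the probability under $Q$ that all $T_I$ in the class occur is at most the product of $Ce^{-cV_I}$ over the class. The geometric mean of the three bounds proves the lemma.
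\end{proof}

\section{Lemma for Proof of Theorem \ref{thm:few}}

For $I\in S_0$, define
\[
Z_I=\frac1{\lambda B_I}\sum_N\prod_{J\in N}\lambda B_J .
\]
The sum is over the sets $N\ne\{I\}$ of disjoint intervals that all meet $I$, including $N=\emptyset$. Let $Z_I'=Z_I-1/(\lambda B_I)$ be the part with $N\ne\emptyset$.

\begin{lemma}[Reduction to one segment]\label{lem:local}
If $S_0$ is separated, then $\err\le\eta+\sum_I\E\min(1,Z_I)$, and $Z_I$ has the same law as when $S_0=\{I\}$. Moreover
\[
\E\min(1,Z_I)\le C\lambda^{-1}L^{q+2}e^{-cV_I},\qquad\E\min(1,Z_I')\le CL^{q+4}e^{-cV_I}.
\]
\end{lemma}

\begin{proof}
If $I\notin S$, remove from $S$ the set $N$ of intervals that meet $I$, and insert $I$. The new segmentation and $N$ together determine $S$. The ratio of the posterior probabilities of the old and new segmentations is the term of $Z_I$ indexed by $N$. Hence $\Pi(I\notin S\mid Y)\le\min(1,Z_I)$.

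If $S$ strictly contains $S_0$, it contains an interval $J$ of normal time points. Removing $J$ shows in the same way that $\Pi(J\in S\mid Y)\le\lambda B_J$. For such $J$ we have $\E B_J=1$, so these segmentations contribute at most $nL\lambda=\eta$.

The variable $Z_I$ involves only times within $L-1$ of $I$, where there is no other true segment. So we may take $S_0=\{I\}$. The terms of $Z_I$ are then the posterior odds in \eqref{eq:odds}, with $R=\{I\}$. At most $2L^2$ intervals meet $I$, and $2L^2\lambda\le1$. Thus $\sum_N\lambda^{|N|}\le e$ and $\sum_{N\ne\emptyset}\lambda^{|N|}\le4L^2\lambda$. Adding $\Pr(\Omega^c)\le Ce^{-cV_I}$ gives the two bounds.
\end{proof}

\section{Lemmas for Proof of Theorem \ref{thm:many}}\label{app:many}

We work under the assumptions of Theorem~\ref{thm:many}, with one true segment $I$. Constants may now depend on all the fixed quantities in that theorem, and statements hold for large $n$.

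Put $h=\sqrt{(\log n)/d}$, which tends to zero. To a segment $J$ with parameters $(p,\mu)$ we attach the vector
\[
f=(p/h)\{X_J(\mu)-1\},
\]
with inner product $\langle f,f'\rangle=\E_0(ff')$, and we write $\Lambda(f)=\Lambda_J(p,\mu)$. The zero vector represents the baseline. Call $f$ \emph{$M$-bounded} if $p\le Mh$. The true segment has vector $f_0$, and $\|f_0\|^2=\mathcal E_I/\log n$.

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Fix $M$ and $s\in\mathbb R$. Uniformly over $M$-bounded $f_0$, $f$ and $f'$,
\begin{equation}\label{eq:cgf}
\frac{\log\E\{\Lambda(f)/\Lambda(f')\}^s}{\log n}
=s\langle f-f',f_0\rangle-\frac s2\big(\|f\|^2-\|f'\|^2\big)+\frac{s^2}2\|f-f'\|^2+o(1).
\end{equation}
If $\|f-f_0\|^2=w>0$ and $x>-w/2$ are fixed, then
\begin{equation}\label{eq:md}
\Pr\{\Lambda(f)/\Lambda(f_0)>n^x\}=n^{-(x+w/2)^2/(2w)+o(1)}.
\end{equation}
\end{lemma}

\begin{proof}
The expectation equals $\Psi(h)^d$, where
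\[
\Psi(y)=\E_0\{(1+yf_0)(1+yf)^s(1+yf')^{-s}\}.
\]
For $0\le y\le h$, the three bases are at least $1-Mh\ge1/2$. Each moment of the vectors is uniformly bounded, because $|J|\le L$ and $|\mu|\le b$. So $\Psi'''$ is uniformly bounded on $[0,h]$. We have $\Psi(0)=1$ and $\Psi'(0)=0$, and $\Psi''(0)/2$ is the main term in \eqref{eq:cgf}. Since $dh^2=\log n$, Taylor's theorem gives \eqref{eq:cgf}.

When $f'=f_0$, the limit in \eqref{eq:cgf} is $(s^2-s)w/2$ for every real $s$. This is finite and differentiable everywhere. By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, the log-likelihood ratio divided by $\log n$ then satisfies a large deviation principle with speed $\log n$. Its rate function is the Legendre transform $(x+w/2)^2/(2w)$, which gives \eqref{eq:md}.
\end{proof}

\begin{lemma}[Discretisation]\label{lem:disc}
Fix $M\ge1$ and $\epsilon\in(0,1)$, and let $f_0$ be $M$-bounded with $\|f_0\|\ge1$.
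\begin{itemize}
\item[(i)] Uniformly over $\tau\in[1/M,M]$, we have $\Pr\{B_I<n^{-\epsilon}\Lambda(\tau f_0)\}\le n^{-2}$.
\item[(ii)] For each $J$ there is a set $\mathcal F_J$ of $O(1)$ $M$-bounded vectors on $J$ such that, except with probability $O(n^{-2})$,
\[
\int_{p\le Mh}\Lambda_J\dd\nu\le n^\epsilon\max_{f\in\mathcal F_J}\Lambda(f).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu'$ be a probability distribution on vectors within distance $\delta$ of $f'$, where all these vectors are $2M^2$-bounded. For $s=\pm6/\epsilon$ the function $y^s$ is convex. So Jensen's inequality and \eqref{eq:cgf} give $\E\{\int\Lambda\dd\nu'/\Lambda(f')\}^s\le n$, provided that $\delta=\delta(M,\epsilon)$ is small enough. By Markov's inequality, the ratio is above $n^{\epsilon/2}$, or below $n^{-\epsilon/2}$, with probability at most $n^{-2}$ in each case.

The map $(p/h,\mu)\mapsto f$ is Lipschitz on bounded sets, uniformly in $n$. For (ii), divide $[0,M]\times\Theta$ into $O(1)$ cells whose images have diameter at most $\delta$, and choose one vector from each.

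For (i), take a rectangle in $(\log p,\mu)$ around the parameters of $\tau f_0$, with sides of small fixed length. On it $\log(p\sqrt d)=\frac12\log\log n+O(1)$, so its prior mass is at least $c/(\log\log n)^2\ge n^{-\epsilon/2}$. Now let $\nu'$ be the prior conditioned on this rectangle.
\end{proof}

\begin{lemma}[Correlation between segments]\label{lem:corr}
If $f$ and $f'$ are vectors on distinct intervals $J$ and $J'$, then $\langle f,f'\rangle\le\rho\|f\|\|f'\|$.
\end{lemma}

\begin{proof}
By symmetry we may assume $J\not\subseteq J'$. Let $f$ have parameters $(p,\mu)$, and put $y=e^{\mu^2}$ and $m=|J|$. The baseline conditional expectation of $f$ given the data on $J'$ is $(p/h)\{X_{J\cap J'}(\mu)-1\}$, and $|J\cap J'|\le m-1$. By the Cauchy--Schwarz inequality, the squared correlation is at most
\[
\frac{y^{m-1}-1}{y^m-1}=1-\Big(\sum_{i=0}^{m-1}y^{-i}\Big)^{-1}.
\]
This increases with $m$ and decreases with $y$, so it is at most $\rho^2$.
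\end{proof}

\begin{lemma}[Recovery of one segment]\label{lem:one}
If $r>r^*$, there is $\kappa'>\kappa$ such that $\E\min(1,Z_I)\le n^{-\kappa'}$, uniformly over segments with $\mathcal E_I\ge r\log n$.
\end{lemma}

\begin{proof}
We have $V_I\ge d\alpha_I^2\ge c\,\mathcal E_I$. So Lemma~\ref{lem:local} gives the bound $n^{-2}$ when $\mathcal E_I\ge C_0\log n$, for a large constant $C_0$. We may therefore assume that $w=\|f_0\|^2\in[r,C_0]$, and then $\alpha_I\le C_1h$.

The sum $Z_I$ has $O(1)$ terms, which we bound separately after truncating at one. We use $\min(1,y)\le y^s$ for $0<s\le1$, and Lemma~\ref{lem:disc} with a small $\epsilon$. The exceptional events below contribute $O(n^{-2})$ in total.

\smallskip
\emph{No interval.} Fix $s$ with $\sqrt\kappa<s<\min\{1,\sqrt{r/2}-1\}$, and put $\tau=\sqrt{2/w}$. By Lemma~\ref{lem:disc}(i) and \eqref{eq:cgf}, the term $N=\emptyset$ contributes at most
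\[
n^\epsilon\,\E\{\lambda\Lambda(\tau f_0)\}^{-s}=n^{\epsilon+2s-s\sqrt{2w}+s^2+o(1)}\le n^{\epsilon-s^2+o(1)}.
\]

\smallskip
\emph{Two or more intervals.} A change of measure gives $\E\{\prod_{J\in N}B_J/\Lambda(f_0)\}=1$. By Lemma~\ref{lem:disc}(i) with $\tau=1$, each term with $|N|\ge2$ contributes at most $\lambda n^\epsilon\le n^{\epsilon-1}$.

\smallskip
\emph{One interval, large $p$.} Let $N=\{J\}$ and fix $i\in J$. Under any law of the model, $Y_{i,j}$ is a standard normal variable plus an independent variable in $[-b,b]$. So its average $\bar Y_i$ over $j$ is within $C_2h$ of its mean, except with probability $n^{-2}$. Put $M=\max\{1,(bC_1+2C_2)/a\}$ and $T=\{|\bar Y_i|\le(bC_1+C_2)h\}$. Then $\Pr(T^c)\le n^{-2}$, while $T$ has probability at most $n^{-2}$ under the law with segment $J$ and any $p>Mh$. A change of measure gives
\[
\E\Big[\frac{1_T}{\Lambda(f_0)}\int_{p>Mh}\Lambda_J\dd\nu\Big]\le n^{-2}.
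\]
This part of $B_J/B_I$ therefore contributes at most $n^{\epsilon-2}$.

\smallskip
\emph{One interval, small $p$.} By Lemma~\ref{lem:disc}(ii), it remains to bound $\E\min\{1,n^\epsilon\Lambda(f)/B_I\}$ for each $f\in\mathcal F_J$. Put
\[
\tau=\max\{1/2,\ \|f\|/\|f_0\|\},\qquad s=\frac1{2\tau}\le1.
\]
As $\tau$ is bounded, Lemma~\ref{lem:disc}(i) bounds the contribution by $n^{2\epsilon}\,\E\{\Lambda(f)/\Lambda(\tau f_0)\}^s$. The proof of \eqref{eq:cgf} is uniform over $s\in[0,1]$, and with $f'=\tau f_0$ its main term is
\[
\frac s2\langle f,f_0\rangle-\frac w4-\frac{s(1-s)}2\big(\|f\|^2-\tau^2w\big).
\]
The last term vanishes, because either $s=1$ or $\|f\|^2=\tau^2w$. Lemma~\ref{lem:corr} gives $\langle f,f_0\rangle\le\rho\tau w$. So the contribution is at most $n^{2\epsilon-(1-\rho)r/4+o(1)}$.

\smallskip
When $\epsilon=0$, each of the four exponents is strictly less than $-\kappa$. A small enough $\epsilon$ completes the proof.
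\end{proof}

\end{document}
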